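\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{{\mathcal X}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\pN}{p_{_{\rm NML}}}
\newcommand{\LN}{L_{_{\rm NML}}}
\newcommand{\qed}{\hspace*{\fill}$\Box$\par\medskip}

\title{Removing the Complexity Factor from the Error Probabilities of Differential MDL Change Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the hypothesis tests behind the differential minimum description length change statistics (D-MDL).
Yamanishi, Xu, Yuki, Fukushima and Lin bounded their Type I error probability by $C_tC_{n-t}e^{-n\epsilon}$, where $C_m$ is the parametric complexity and $\epsilon$ is the threshold.
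We prove that, for the same tests and an arbitrary model class, the factor $C_tC_{n-t}$ can be replaced by $1$ at the price of an explicit additive remainder.
If the distributions before and after the change have finite $\chi^2$ divergences, the remainder is of order $\sqrt{(\log C_m)/m}$, where $m$ is the length of the shorter segment.
Up to this remainder, the 1st D-MDL test is as good as the Neyman--Pearson test that knows both distributions. No test achieves a smaller order for all classes.
For regular classes, including compact exponential families, we obtain the bound $(1+o(1))e^{-n\epsilon}$ uniformly in $\epsilon$, and the constant $1$ is optimal.
We also show that the two error probabilities cannot both vanish when the candidate change points are adjacent and the two distributions overlap. Exponential convergence is recovered by taking differences over a longer lag.
\end{abstract}

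\section{Introduction}
\subsection{Motivation}
A system that monitors a data stream, such as the daily case counts of an epidemic, must decide when a change score is large enough to call for an alarm.
Yamanishi et al.~\cite{dmdl} proposed to score early signs of change by the {\em differential MDL change statistics} (D-MDL). These are time differences of a score built from normalized maximum likelihood (NML) codelengths.
They associated a hypothesis test with each difference, bounded its error probabilities, and derived alarm thresholds from the bounds.

Their Type I bound contains the product $C_tC_{n-t}$ of the parametric complexities of the two segments.
This product is of order $n^d$ for a regular $d$-dimensional class and a central change point, and it can be far larger for a nonparametric class.
The threshold therefore has to grow with the window.
The hypotheses of the 1st D-MDL test, however, differ in the law of a single datum, so the evidence does not grow with the window.
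With such a threshold the test eventually overlooks almost everything.

We are thus led to ask whether the complexity factor belongs to the test or only to its analysis, and how well the test really performs.
This paper settles both questions.
The 1st D-MDL compares the costs of appending one datum to two different segments. We show that each cost is close to the ideal codelength of that datum as soon as the complexity {\em per datum} is small.

\subsection{Significance of This Paper}
Our contributions are the following.

(1) {\em Error bounds without the complexity factor, for arbitrary classes.}
For the 1st and 2nd D-MDL tests we replace $C_tC_{n-t}e^{-n\epsilon}$ by $e^{-n\epsilon}$ plus an explicit remainder, and we give corresponding Type II bounds (Theorems~\ref{main} and~\ref{second}).
The complexity of a segment enters only through $(\log C_m)/m$.
The bounds hold for every sample size and need no smoothness or finite dimensionality.

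(2) {\em Optimality of the 1st D-MDL test.}
Its weighted error exceeds that of the Neyman--Pearson test with known distributions by at most the same remainders (Theorem~\ref{main}).
Their order is minimax optimal among all tests (Theorem~\ref{lower}).
On a countable domain, finiteness of the parametric complexity alone implies that both error probabilities converge to the Neyman--Pearson values (Corollary~\ref{limit}).

(3) {\em Multiplicative bounds and exponential convergence.}
For regular classes we replace $C_tC_{n-t}$ by $1+o(1)$ at all thresholds, with no additive term (Theorem~\ref{regular}). This deletes the term $d\log(w/2)$ from the alarm threshold of \cite{dmdl} for window size $w$.
The simultaneous exponential decay of both errors described in \cite{dmdl} is impossible for adjacent change points (Proposition~\ref{old}). We prove it for longer lags, with the optimal exponent in the regular case (Theorems~\ref{regular} and~\ref{long}).

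\subsection{Related Work}
The MDL change statistics and their error analysis originate in \cite{ym2016,yf2018}.
The closest results are Theorems 2.2 and 2.3 of \cite{dmdl}. We know of no sharper bounds for these tests.

Type I error control for codelength differences under a composite null is a recognized difficulty in MDL theory~\cite{gr}.
Giuffrida, Garlaschelli and Gr\"unwald~\cite{ggg} obtain it by replacing the null code with a specially chosen mixture.
Hore and Ramdas~\cite{hr} obtain distribution-free validity for the location of a change from exchangeability, by recalibrating a score.
Both approaches alter the test. We keep the NML codelengths and the deterministic threshold.

The 1st D-MDL test assigns a datum to one of two training sequences.
Assignment by the smaller increment of codelength was studied for Gaussian codes by Wright et al.~\cite{micl}.
For long test sequences, error exponents are known for finite alphabets~\cite{gutman,ztm} and for Bayes codes of parametric classes~\cite{sm}.
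That unknown parameters may be treated as known in the limit is classical for regular change point models~\cite{hinkley}.
Our main bounds concern a single test datum, finite segments and arbitrary classes.

Several tools come from earlier work.
The comparison with the optimal test adapts the usual argument for plug-in classifiers~\cite{dgl}, and the lower bound uses Assouad's hypercube~\cite{assouad}.
The auxiliary Lemma~\ref{envelope} is a likelihood ratio inequality of the kind proved by Wong and Shen~\cite{ws} with bracketing entropy, and by Gr\"unwald and Mehta~\cite{gm} with the complexity of a transformed class. We include a proof of the form we need.
We also borrow the device of mixing a candidate density with the true one~\cite{vdg} and the conversion of a code into predictors by the chain rule~\cite{yb}.

\section{Methods}
\subsection{Definitions of Codelengths and Distances}
Let $\cP=\{p(\cdot\,;\theta)\}$ be a class of probability densities with respect to a $\sigma$-finite measure on a domain $\X$. On a countable domain we use the counting measure.
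For a density $f$ and a sequence $y=y_1\cdots y_m$ we write $f(y)=\prod_if(y_i)$.
Following \cite{shtarkov,rissanen}, put
\[
M(y)=\max_\theta p(y;\theta),\quad C_m=\int_{\X^m}M(y)\,dy,\quad \pN(y)=\frac{M(y)}{C_m},\quad \LN(y)=-\log\pN(y).
\]
Our standing assumptions serve only to define these quantities. The maximum is attained at some $\hat\theta(y)$, the map $(x,y)\mapsto p(x;\hat\theta(y))$ is measurable, and $C_1<\infty$, so that $C_m\le C_1^m<\infty$.
The {\em complexity per datum} is
\[
r_m=\frac{\log C_m}{m}.
\]
It is nonincreasing in $m$ (Lemma~\ref{mono}). Under the conditions of \cite{rissanen}, $r_m\sim(d\log m)/(2m)$ for a $d$-dimensional class.

For densities $p,q$ and $s\in[0,1]$ let
\[
\rho_s(p,q)=\int p^sq^{1-s},\qquad \rho=\rho_{1/2},\qquad h(p,q)=\sqrt{1-\rho(p,q)}.
\]
The Hellinger distance $h$ is a metric. We use the standard inequalities
\begin{equation}\label{standard}
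\int(p-q)_+\le\sqrt2\,h,\qquad \int\min\{p,q\}\ge\frac{\rho^2}{2},\qquad h^2\le-\log\rho\le\frac12D(p\|q),
\end{equation}
where $D$ is the Kullback--Leibler divergence. Finally define
\[
\omega(q|p;a)=\sup\left\{\int q\psi:\ 0\le\psi\le1,\ \int p\psi^2\le a\right\}.
\]
For every $K>0$ we have $\omega(q|p;a)\le K\sqrt a+\int_{q>Kp}q$. Hence $\omega(q|p;a)\to0$ as $a\to0$ whenever $q$ is absolutely continuous with respect to $p$. In that case the Cauchy--Schwarz inequality also gives
\begin{equation}\label{chi}
\omega(q|p;a)\le\left(a\int q^2/p\right)^{1/2}.
\end{equation}

\subsection{Differential MDL Change Statistics}
For data $x_1^n=x_1\cdots x_n$, the 0th and 1st D-MDL of \cite{dmdl} are
\[
\Psi^{(0)}_t=\frac1n\left\{\LN(x_1^n)-\LN(x_1^t)-\LN(x_{t+1}^n)\right\},\qquad
\Psi^{(1)}_t=\Psi^{(0)}_{t+1}-\Psi^{(0)}_t .
\]
For sequences $y,x$ with $M(y)>0$, define the {\em NML increment}
\[
\pi(x|y)=\frac{\pN(yx)}{\pN(y)}.
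\]
In general it is not a probability density in $x$. Since $M$ is invariant under permutations,
\begin{equation}\label{ratio}
n\Psi_t^{(1)}=\log\frac{\pi(x_{t+1}|x_1^t)}{\pi(x_{t+1}|x_{t+2}^n)} .
\end{equation}

\subsection{Hypothesis Testing for Change Detection}
Let $t\ge1$ and $u=n-t-1\ge1$. The data are independent, and the hypotheses are
\[
\begin{cases}
H_0:& x_1,\dots,x_t\sim p,\qquad x_{t+1},\dots,x_n\sim q,\\
H_1:& x_1,\dots,x_{t+1}\sim p,\quad\, x_{t+2},\dots,x_n\sim q,
\end{cases}
\]
with unknown $p,q\in\cP$. The {\em 1st D-MDL test} accepts $H_1$ if and only if $\Psi_t^{(1)}>\epsilon$.
We allow any real $\epsilon$ and write throughout
\[
\lambda=n\epsilon .
\]
$EP1$ is the probability of accepting $H_1$ under $H_0$, and $EP2$ is that of accepting $H_0$ under $H_1$.
A bound on one of them refers to the pair $(p,q)$ in force under the hypothesis concerned. A formula containing both refers to a common pair.

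\begin{theorem}[Theorem 2.2 of \cite{dmdl}]\label{source}
The 1st D-MDL test satisfies
\begin{align*}
EP1&<U_1:=C_tC_{n-t}\,e^{-\lambda},\\
EP2&\le U_2:=e^{\lambda/2}\sqrt{C_{t+1}C_u}\int\sqrt{\pN(x_1^t)\,\pN(x_{t+1}^n)\,p(x_1^{t+1})\,q(x_{t+2}^n)}\;dx_1^n .
\end{align*}
\end{theorem}

Our benchmark is the weighted error of the Neyman--Pearson test, which knows $(p,q)$ and accepts $H_1$ when $p(x_{t+1})>e^\lambda q(x_{t+1})$. This error equals
\[
B_\lambda=\int\min\{p,e^\lambda q\}.
\]

\begin{proposition}\label{old}
Every test satisfies $e^\lambda EP1+EP2\ge B_\lambda$, and in particular $EP1+EP2\ge\rho(p,q)^2/2$. The bounds of Theorem~\ref{source} satisfy
\[
U_2\ge e^{(\lambda-r_u)/2}\rho(p,q),\qquad U_1U_2^2\ge\rho(p,q)^2\,C_{t+1}C_u .
\]
\end{proposition}
(See Section~\ref{pfmain} of the supplementary material for the proof.)

Theorem~\ref{source} is therefore valid but does not make both errors tend to zero, unless $p$ and $q$ are mutually singular.
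Moreover, once $C_{t+1}C_u\ge\rho(p,q)^{-2}$, there is no threshold at which $U_1$ and $U_2$ are both below one.

\section{Result I: Error Probabilities for Arbitrary Model Classes}
\subsection{The 1st D-MDL test}
The following is our main result.

\begin{theorem}\label{main}
For any class $\cP$ and any $p,q\in\cP$, put
\[
\Delta_1=6\sqrt{r_u}+\omega(q|p;8r_t),\qquad \Delta_2=6\sqrt{r_t}+\omega(p|q;8r_u).
\]
At every threshold the 1st D-MDL test satisfies
\begin{align}
EP1&\le e^{-\lambda}B_\lambda+\Delta_1\le e^{-\lambda}+\Delta_1,\label{m1}\\
EP2&\le B_\lambda+\Delta_2\le e^{\lambda/2}\rho(p,q)+\Delta_2,\label{m2}
\end{align}
and
\begin{equation}\label{m3}
B_\lambda\le e^\lambda EP1+EP2\le B_\lambda+e^\lambda\Delta_1+\Delta_2 .
\end{equation}
If $\int q^2/p$ and $\int p^2/q$ are at most $V$, and $m=\min\{t,u\}$, then
\begin{equation}\label{m4}
\Delta_1,\Delta_2\le\bigl(6+\sqrt{8V}\bigr)\sqrt{\frac{\log C_m}{m}} .
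\end{equation}
\end{theorem}
(See Section~\ref{pfmain} for the proof.)

The leading term in (\ref{m1}) is smaller than $U_1$ by the whole factor $C_tC_{n-t}$.
By Proposition~\ref{old}, the leading term in (\ref{m2}) never exceeds $e^{r_u/2}U_2$.
For example, suppose that $V<\infty$, $t\sim n/2$, $\log C_m\asymp m^a$ with $0<a<1$, and $\lambda$ is fixed. Then $\log U_1\asymp n^a$, whereas (\ref{m1}) gives $e^{-\lambda}+O(n^{-(1-a)/2})$.

We can also identify the limit of each error probability.

\begin{corollary}\label{limit}
Fix $\cP,p,q$ and $\lambda$, and suppose that the set $\{p=e^\lambda q\}$ has probability zero under $p$. Assume one of the following:
\begin{itemize}
\item[(i)] $r_m\to0$, and $p,q$ are mutually absolutely continuous;
\item[(ii)] $\X$ is countable.
\end{itemize}
Then, as $t,u\to\infty$,
\[
EP1\to\int_{p>e^\lambda q}q,\qquad EP2\to\int_{p\le e^\lambda q}p .
\]
\end{corollary}
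(See Section~\ref{pfmain} for the proof.)

\subsection{The 2nd D-MDL test}
Let $t\ge2$ and keep $H_0$ and $u$ as above. The alternative is now
\[
H_1:\quad x_1,\dots,x_{t-1}\sim p,\quad x_t,x_{t+1}\sim f,\quad x_{t+2},\dots,x_n\sim q
\]
with $p,f,q\in\cP$. The {\em 2nd D-MDL test} of \cite{dmdl} accepts $H_1$ if and only if
\[
S':=\LN(x_1^t)+\LN(x_{t+1}^n)-\LN(x_1^{t-1})-\LN(x_tx_{t+1})-\LN(x_{t+2}^n)>\lambda .
\]
Theorem 2.3 of \cite{dmdl} again bounds its Type I error probability by $C_tC_{n-t}e^{-\lambda}$.

\begin{theorem}\label{second}
For any class and any threshold, the 2nd D-MDL test satisfies
\begin{align*}
EP1&\le e^{-\lambda}+6\sqrt{r_{t-1}}+6\sqrt{r_u},\\
EP2&\le e^{\lambda/2}\sqrt{C_2}\,\rho(p,f)\rho(q,f)+\omega(f|p;8r_{t-1})+\omega(f|q;8r_u).
\end{align*}
\end{theorem}
(See Section~\ref{pfsecond} for the proof.)

Here the Type I bound does not involve $(p,q)$, so it is uniform over the composite null hypothesis.

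\subsection{Sharpness of the remainders}\label{sharp}
No test can improve the order of (\ref{m4}) for all classes.

\begin{theorem}\label{lower}
Let $t=u=m$ and let $1\le K\le m$ be an integer. There is a class with $r_m\le K/m$ and all likelihood ratios at most $3$, such that every test has a pair $p\ne q$ in the class for which
\[
EP1+EP2\ge B_0+\frac1{16}\sqrt{K/m}.
\]
\end{theorem}
(See Section~\ref{pflower} for the proof.)

On every class with these two properties, (\ref{m3}) and (\ref{m4}) give $EP1+EP2\le B_0+22\sqrt{K/m}$ for the 1st D-MDL test with $\lambda=0$. The two bounds agree up to a universal constant.

The term $\omega$ cannot be deleted either.
Take $t=u=m\ge4$, $K=m^3$ and $\X=\{0,1,\dots,K\}$. Let $p$ be the point mass at $0$ and let $q$ be uniform on $\{1,\dots,K\}$.
Let $\cP$ consist of $p$, $q$ and, for each $j\ge1$, the distribution with masses $m/(m+1)$ at $0$ and $1/(m+1)$ at $j$.
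Then $C_m\le K+2$, so $r_m\to0$.
Under $H_0$, appending $x_{t+1}$ to the left segment multiplies $M$ by more than $1/(e(m+1))$.
With probability at least $1-1/K$ the right segment contains two distinct symbols, and then appending $x_{t+1}$ to it multiplies $M$ by exactly $1/K$.
The complexities cancel in (\ref{ratio}) because $t=u$, and $K/(e(m+1))\ge m$. Thus $EP1\ge1-m^{-3}$ at $\lambda=\log m$, although $e^{-\lambda}=1/m$.

\section{Result II: Multiplicative Bounds and Exponential Convergence}
\subsection{Regular Classes}
At very large thresholds the additive remainder in (\ref{m1}) exceeds $U_1$.
The example above shows that a bound $(1+o(1))e^{-\lambda}$ at all thresholds needs some assumption on the class.

We call $\cP$ {\em regular} if its densities are positive and there are a constant $c>0$ and a measurable $A:\X\to[1,\infty)$ such that
\begin{equation}\label{reg}
\left|\log\frac{f(x)}{f'(x)}\right|\le A(x)h(f,f')\quad(f,f'\in\cP,\ x\in\X),\qquad J:=\int_\X M(x)e^{cA(x)}dx<\infty .
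\end{equation}
A minimal exponential family whose parameter set is a compact subset of the interior of the natural parameter space is regular, and it has $r_m=O((\log m)/m)$ (Section~\ref{pfexp}).
An example is the Gaussian class with $|\mu|\le\mu_{\max}$ and $0<\sigma_{\min}\le\sigma\le\sigma_{\max}$.

We treat every lag $k\ge1$ at once. Let $H_0$ be as before, let $H_1$ place the change after time $t+k$, and put $u=n-t-k\ge1$.
The {\em lag-$k$ test} accepts $H_1$ if and only if
\[
S_k:=n\bigl(\Psi^{(0)}_{t+k}-\Psi^{(0)}_t\bigr)=\log\frac{\pi(x_{t+1}^{t+k}|x_1^t)}{\pi(x_{t+1}^{t+k}|x_{t+k+1}^n)}>\lambda .
\]
For $k=1$ this is the 1st D-MDL test.

\begin{theorem}\label{regular}
Let $\cP$ be regular and $m=\min\{t,u\}$. Suppose that $\eta:=\sqrt{r_m+k/m}\le\min\{1,c/10\}$, and put $\tau=11J\eta/c$.
For all $p,q\in\cP$, all $\lambda$ and all $s\in[0,1]$, the lag-$k$ test satisfies
\[
EP1\le e^{-s\lambda}\bigl(\rho_s(p,q)+\tau\bigr)^k,\qquad EP2\le e^{(1-s)\lambda}\bigl(\rho_s(p,q)+\tau\bigr)^k .
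\]
In particular, the 1st D-MDL test satisfies
\begin{equation}\label{mult}
EP1\le(1+\tau)e^{-\lambda},\qquad EP2\le\bigl(\rho(p,q)+\tau\bigr)e^{\lambda/2}.
\end{equation}
The first inequality in (\ref{mult}) also holds for the 2nd D-MDL test, with $k=1$ and $m=\min\{t-1,u\}$.
\end{theorem}
(See Section~\ref{pfreg} for the proof.)

For compact exponential families and $t\sim n/2$, this replaces $C_tC_{n-t}$ by $1+O(\sqrt{(\log n)/n})$.

The constant $1$ cannot be lowered for all regular classes.
Take Bernoulli distributions with $p(1)=1-a$ and $q(1)=a<1/2$, and let $e^\lambda$ be slightly below $(1-a)/a$.
By Corollary~\ref{limit}, $e^\lambda EP1\to ae^\lambda$. This limit can be made arbitrarily close to $1$.

\subsection{Longer Lags}
Fix a regular class with $r_m\to0$. Let $\lambda=0$, $k\to\infty$ and $k=o(\min\{t,u\})$. Theorem~\ref{regular} gives
\[
\limsup\frac1k\log(EP1+EP2)\le\min_{0\le s\le1}\log\rho_s(p,q).
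\]
By Chernoff's theorem~\cite{chernoff}, the right side is the optimal exponent for deciding between known $p$ and $q$ from $k$ data. No test can therefore do better.

With a smaller exponent, exponential convergence holds without regularity.

\begin{theorem}\label{long}
For any class and $k\le\min\{t,u\}$, the lag-$k$ test satisfies
\[
EP1\le\exp\left[7nr_n-\frac\lambda2-\frac{k\,h(p,q)^2}{6}\right],\qquad
EP2\le\exp\left[7nr_n+\frac\lambda2-\frac{k\,h(p,q)^2}{6}\right].
\]
\end{theorem}
(See Section~\ref{pflong} for the proof.)

Thus, if $r_n\to0$, $h(p,q)>0$ and $k$ is proportional to $n$, both errors decay exponentially in $n$ for all sufficiently small $|\epsilon|$.

\subsection{Thresholds for Sequential Detection}
For a window of size $w$ and a confidence parameter $\delta_1$, the hierarchical algorithm of \cite{dmdl} compares $w\Psi^{(1)}_t$ with
\[
d\log(w/2)+\log(1/\delta_1).
\]
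Under the conditions of Theorem~\ref{regular}, the threshold
\[
\log(1/\delta_1)+\log(1+\tau)
\]
already guarantees $EP1\le\delta_1$. As in \cite{dmdl}, this guarantee is for a single test, not for a maximum over the window.

Consider $t\sim w/2$, $w\to\infty$, and a compact Gaussian class containing $p={\mathcal N}(0,1)$ and $q={\mathcal N}(2,1)$.
The former threshold eventually exceeds any fixed $\lambda$, so by Corollary~\ref{limit} its power tends to zero.
With the latter and $\delta_1=0.05$, the power tends to $\Pr\{{\mathcal N}(2,4)>\log20\}\approx0.31$.

\section{Conclusion}
We have shown that the D-MDL tests are governed by the complexity per datum.
For an arbitrary class, the factor $C_tC_{n-t}$ can be exchanged for an additive remainder. Up to this remainder the 1st D-MDL test matches the test that knows the two distributions, and the order of the remainder is minimax optimal for bounded likelihood ratios.
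For regular classes the factor becomes $1+o(1)$, and longer lags attain the optimal error exponent.

Dependent data, and the false alarm rate of a full scan over adaptive windows, remain to be studied.

\appendix
\section*{Supplementary Material}
The proofs are arranged as follows.
\begin{itemize}
\item Section~\ref{aux} collects auxiliary facts on the parametric complexity.
\item Section~\ref{incr} bounds the deviations of the NML increment in both directions.
\item Sections~\ref{pfmain}--\ref{pflong} prove the results of the main text.
\item Section~\ref{pfexp} verifies regularity for exponential families.
\end{itemize}
We write $z_{-i}$ for the sequence $z$ with its $i$th entry deleted, and $y\sim p^m$ for $m$ independent draws from $p$.

\section{Auxiliary Lemmas}\label{aux}
\begin{lemma}\label{mono}
We have $C_m\le C_{m+1}$ and $r_{m+1}\le r_m$. For $y\in\X^m$ with $M(y)>0$ and $x\in\X^k$,
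\begin{equation}\label{sandwich}
e^{-kr_m}\,p(x;\hat\theta(y))\le\pi(x|y)\le\frac{M(yx)}{M(y)}\le p(x;\hat\theta(yx)).
\end{equation}
\end{lemma}
{\em Proof.}
By the definition of $M$,
\begin{equation}\label{sw0}
M(y)\,p(x;\hat\theta(y))\le M(yx)\le M(y)\,p(x;\hat\theta(yx)).
\end{equation}
Integrating the left inequality with $k=1$ gives $C_m\le C_{m+1}$.

For $z\in\X^{m+1}$ and $f\in\cP$ we have $f(z)^m=\prod_if(z_{-i})$. Hence $M(z)\le\prod_iM(z_{-i})^{1/m}$.
The Loomis--Whitney inequality for product measures~\cite{finner} states that nonnegative measurable functions $F_1,\dots,F_{m+1}$ on $\X^m$ satisfy
\[
\int_{\X^{m+1}}\prod_iF_i(z_{-i})^{1/m}dz\le\prod_i\left(\int_{\X^m}F_i\right)^{1/m}.
\]
It gives $C_{m+1}\le C_m^{(m+1)/m}$, that is, $r_{m+1}\le r_m$.
Consequently $1\le C_{m+k}/C_m\le e^{kr_m}$, and (\ref{sandwich}) follows from (\ref{sw0}).
\qed

The next lemma is a data processing inequality. The channel keeps the $j$th datum with probability $v_j$ and otherwise redraws it from $\nu_j$.

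\begin{lemma}\label{thin}
Let $v_1,\dots,v_m:\X\to[0,1]$ be measurable and let $\nu_1,\dots,\nu_m$ be densities. There is a measurable $N\ge0$ on $\X^m$ with $\int N=C_m$ such that, for all $f\in\cP$ and all $y$,
\[
\prod_{j=1}^m\left\{v_j(y_j)f(y_j)+\nu_j(y_j)\int(1-v_j)f\right\}\le N(y).
\]
\end{lemma}
{\em Proof.}
Define
\begin{equation}\label{N}
N(y)=\sum_{I\subset\{1,\dots,m\}}\ \prod_{j\in I}v_j(y_j)\prod_{j\notin I}\nu_j(y_j)\int M(y_I,z_{I^c})\prod_{j\notin I}\bigl(1-v_j(z_j)\bigr)\,dz_{I^c}.
\end{equation}
Expanding the product in the statement gives the same expression with $f$ in place of $M$, which proves the inequality.
Integrating (\ref{N}) gives
\[
\int N=\int M(z)\sum_I\prod_{j\in I}v_j(z_j)\prod_{j\notin I}\bigl(1-v_j(z_j)\bigr)\,dz=C_m .
\]
\qed

\begin{lemma}\label{envelope}
For $p\in\cP$ there is a measurable function $\Gamma\ge0$ on $\{y\in\X^m:p(y)>0\}$ such that $\E e^{\Gamma(y)}\le C_m^3$ for $y\sim p^m$, and
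\begin{equation}\label{gamma}
\frac12\log\frac{f(y)}{p(y)}+\frac m3h(f,p)^2\le\Gamma(y)\qquad\mbox{for all }f\in\cP .
\end{equation}
\end{lemma}
{\em Proof.}
For an arbitrary density $b$ put
\[
v=\frac{\sqrt p}{\sqrt p+\sqrt b},\qquad \nu=\frac{\sqrt p\,(\sqrt p+\sqrt b)}{1+\rho(p,b)},
\]
with $v=1/2$ where $p=b=0$. Then $\nu$ is a density and $v\nu=p/(1+\rho(p,b))$.
Since $(1-v)\sqrt b\,(\sqrt p+\sqrt b)=b$, the Cauchy--Schwarz inequality gives
\[
\rho(f,b)^2\le\bigl(1+\rho(p,b)\bigr)\int(1-v)f .
\]
By the inequality of arithmetic and geometric means, at every point of $\X$,
\[
vf+\nu\int(1-v)f\ \ge\ \sqrt{fp}\;\frac{2\rho(f,b)}{1+\rho(p,b)}=\sqrt{fp}\;\frac{\rho(f,b)}{1-h(p,b)^2/2}.
\]
By (\ref{standard}), the logarithm of the last fraction is at least $h(p,b)^2/2-D(f\|b)/2$.
The triangle inequality and (\ref{standard}) give
\[
h(f,p)^2\le\frac32h(p,b)^2+3h(f,b)^2\le\frac32h(p,b)^2+\frac32D(f\|b).
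\]
Therefore
\begin{equation}\label{onestep}
vf+\nu\int(1-v)f\ \ge\ \sqrt{fp}\,\exp\left\{\frac13h(f,p)^2-D(f\|b)\right\}.
\end{equation}

Now consider the density $\pN$ on $\X^m$. For $w\in\X^m$, let $b_{j,w}$ be the conditional density of its $j$th coordinate given $w_1,\dots,w_{j-1}$. Set $b_{j,w}=p$ where this is undefined.
Since $f(w)\le C_m\pN(w)$, the chain rule gives
\begin{equation}\label{chain}
\int f(w)\sum_{j=1}^mD(f\|b_{j,w})\,dw=\int f(w)\log\frac{f(w)}{\pN(w)}\,dw\le\log C_m .
\end{equation}
Apply Lemma~\ref{thin} with $(v_j,\nu_j)$ constructed as above from $b_{j,w}$, and call the resulting function $N_w$.
It does not depend on $f$, and by (\ref{N}) it is jointly measurable in $(w,y)$.
Put $G(y)=C_m\int M(w)N_w(y)\,dw$. Then $\int G=C_m^3$.
For any $f\in\cP$, we use $M\ge f$ and (\ref{onestep}), and then Jensen's inequality with (\ref{chain}), to get
\[
G(y)\ge C_m\sqrt{f(y)p(y)}\;e^{mh(f,p)^2/3}\int f(w)\,e^{-\sum_jD(f\|b_{j,w})}dw\ge\sqrt{f(y)p(y)}\;e^{mh(f,p)^2/3}.
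\]
Take $\Gamma(y)=\log(G(y)/p(y))$. The choice $f=p$ shows that $\Gamma\ge0$.
\qed

\section{Deviations of the NML Increment}\label{incr}
For $a,b\ge0$ define the relative gap $\gamma(a,b)=(a-b)_+/a$, with $\gamma(0,b)=0$. It lies in $[0,1]$ and satisfies
\begin{equation}\label{gap}
b\ge\bigl(1-\gamma(a,b)\bigr)a .
\end{equation}

\begin{lemma}\label{dev}
Let $p\in\cP$ and $y\sim p^m$, and let $q$ be any density. Then
\begin{align}
\E\int_\X p(x)\,\gamma\bigl(p(x),\pi(x|y)\bigr)dx&\le6\sqrt{r_m},\label{down}\\
\E\int_\X q(x)\,\gamma\bigl(\pi(x|y),p(x)\bigr)dx&\le\omega(q|p;8r_m).\label{up}
\end{align}
\end{lemma}
{\em Proof.}
Let $\hat p=p(\cdot\,;\hat\theta(y))$. Since $\hat p(y)\ge p(y)$, (\ref{gamma}) and Jensen's inequality give $\E h(\hat p,p)^2\le3\E\Gamma/m\le9r_m$.
By (\ref{sandwich}), the integrand of (\ref{down}) satisfies
\[
\bigl(p-\pi(\cdot|y)\bigr)_+\le(p-\hat p)_++(1-e^{-r_m})\hat p .
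\]
By (\ref{standard}), the left side of (\ref{down}) is thus at most $3\sqrt{2r_m}+\min\{1,r_m\}\le6\sqrt{r_m}$.

For (\ref{up}) the maximizer depends on the appended datum, and we use exchangeability instead.
Let $z\sim p^{m+1}$, $f=p(\cdot\,;\hat\theta(z))$ and $a_i=f(z_i)/p(z_i)$. Almost surely $\prod_ia_i\ge1$.
Put $\gamma_i=\gamma\bigl(\pi(z_i|z_{-i}),p(z_i)\bigr)$.
Since $\pi(z_i|z_{-i})\le M(z)/M(z_{-i})\le f(z_i)$, we have $\gamma_i\le(1-1/a_i)_+$.
For every $a>0$,
\[
\log\frac{1+a}{2\sqrt a}=-\frac12\log\left\{1-\Bigl(\frac{a-1}{a+1}\Bigr)^2\right\}\ge\frac12\Bigl(\frac{a-1}{a+1}\Bigr)^2\ge\frac18\Bigl(1-\frac1a\Bigr)_+^2 .
\]
Let $N$ be given by Lemma~\ref{thin} for length $m+1$, with $v_j=1/2$ and $\nu_j=p$. Then
\[
\frac18\sum_{i=1}^{m+1}\gamma_i^2\le\log\prod_i\frac{1+a_i}{2\sqrt{a_i}}\le\log\prod_i\frac{1+a_i}{2}\le\log\frac{N(z)}{p(z)} .
\]
By Jensen's inequality the right side has expectation at most $\log C_{m+1}$.
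The $\gamma_i$ are identically distributed because $M$ is symmetric. Hence $\E\gamma_{m+1}^2\le8r_{m+1}\le8r_m$.

It follows that $\psi(x)=\E\,\gamma\bigl(\pi(x|y),p(x)\bigr)$ satisfies $0\le\psi\le1$ and $\int p\psi^2\le\E\gamma_{m+1}^2\le8r_m$.
The left side of (\ref{up}) equals $\int q\psi$, so the definition of $\omega$ completes the proof.
\qed

\section{Proofs of Proposition~\ref{old}, Theorem~\ref{main} and Corollary~\ref{limit}}\label{pfmain}
{\em Proof of Proposition~\ref{old}.}
Let $P_0,P_1$ be the joint densities under the two hypotheses. Any test has $e^\lambda EP1+EP2\ge\int\min\{e^\lambda P_0,P_1\}$.
The two densities differ only in the factor for $x_{t+1}$, so this integral equals $B_\lambda$. By (\ref{standard}), $B_0\ge\rho(p,q)^2/2$.

Substituting $\pN(x_1^t)\ge p(x_1^t)/C_t$ and $\pN(x_{t+1}^n)\ge q(x_{t+1}^n)/C_{u+1}$ into $U_2$ gives
\[
U_2\ge e^{\lambda/2}\rho(p,q)\sqrt{\frac{C_{t+1}C_u}{C_tC_{u+1}}}.
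\]
Both remaining claims follow, since $C_{t+1}\ge C_t$, $C_{u+1}\le e^{r_u}C_u$ and $U_1=C_tC_{u+1}e^{-\lambda}$.
\qed

\noindent{\em Proof of Theorem~\ref{main}.}
Put $T=e^\lambda$, $g(x)=\pi(x|x_1^t)$ and $g'(x)=\pi(x|x_{t+2}^n)$.
The pair $(g,g')$ is independent of $x_{t+1}$ and has the same law under both hypotheses.
With $\phi(x)=\Pr\{g(x)>Tg'(x)\}$, (\ref{ratio}) gives $EP1=\int q\phi$ and $EP2=\int p(1-\phi)$.

At a point where $g>Tg'$, two applications of (\ref{gap}) give
\[
p\ge\bigl(1-\gamma(g,p)\bigr)Tg'\ge\bigl(1-\gamma(g,p)\bigr)\bigl(1-\gamma(q,g')\bigr)Tq .
\]
Hence $(Tq-p)_+\le Tq\{\gamma(g,p)+\gamma(q,g')\}$ at such a point.
At a point where $g\le Tg'$, we get in the same way
\[
Tq\ge\bigl(1-\gamma(g',q)\bigr)g\ge\bigl(1-\gamma(g',q)\bigr)\bigl(1-\gamma(p,g)\bigr)p ,
\]
and hence $(p-Tq)_+\le p\{\gamma(g',q)+\gamma(p,g)\}$.
Take expectations, integrate, and apply Lemma~\ref{dev} to each of the two segments. This yields
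\begin{equation}\label{excess}
\int(Tq-p)_+\,\phi\le T\Delta_1,\qquad \int(p-Tq)_+(1-\phi)\le\Delta_2 .
\end{equation}
Since $Tq=\min\{p,Tq\}+(Tq-p)_+$ and $p=\min\{p,Tq\}+(p-Tq)_+$, we obtain
\[
T\cdot EP1\le\int\min\{p,Tq\}\,\phi+T\Delta_1,\qquad EP2\le\int\min\{p,Tq\}(1-\phi)+\Delta_2 .
\]
These give (\ref{m1}) and (\ref{m2}), because $B_\lambda\le\min\{1,\sqrt T\rho(p,q)\}$.
Their sum is the upper bound in (\ref{m3}), and the lower bound is Proposition~\ref{old}.
Finally, (\ref{m4}) follows from (\ref{chi}) and the monotonicity of $r_m$.
\qed

\noindent{\em Proof of Corollary~\ref{limit}.}
Let $\phi^*$ be the indicator of $\{p>Tq\}$. It suffices to show that $\int(p+q)|\phi-\phi^*|\to0$.
Note that the set $\{p=Tq\}$ has probability zero under $q$ as well.

In case (i) we have $\Delta_1,\Delta_2\to0$, so (\ref{excess}) gives $\int|p-Tq|\,|\phi-\phi^*|\to0$. For any $a>0$,
\[
\int(p+q)|\phi-\phi^*|\le\frac1a\int|p-Tq|\,|\phi-\phi^*|+\int_{|p-Tq|<a(p+q)}(p+q).
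\]
Let $t,u\to\infty$ and then $a\to0$.

In case (ii) we first check the known fact that $r_m\to0$ (cf.~\cite{bgg}).
Let $F\subset\X$ be finite and put $\beta=\sum_{x\notin F}M(x)$.
Sequences with the same empirical distribution share a maximizer, so $\sum_{z\in F^j}M(z)\le(j+1)^{|F|}$.
Separating the entries in $F$ from the others gives $C_m\le(m+1)^{|F|}(1+\beta)^m$.
Since $C_1<\infty$, we can make $\beta$ arbitrarily small. Thus $r_m\to0$.

Next fix $x\in\X$ and let $y\sim p^m$. By (\ref{down}), $\E\bigl(p(x)-\pi(x|y)\bigr)_+\to0$.
For the other direction fix $a>0$ and let $f=p(\cdot\,;\hat\theta(yx))$.
If $h(f,p)\le a$, then $\pi(x|y)\le f(x)\le p(x)+\sqrt2a$.
Otherwise, $f(x)\le1$ and (\ref{gamma}) give
\[
\pi(x|y)\le\frac{f(y)}{p(y)}\le\exp\{2\Gamma(y)-2ma^2/3\}.
\]
The right side tends to zero in probability, because $\Pr\{\Gamma>ma^2/6\}\le C_m^3e^{-ma^2/6}\to0$.

Hence $g(x)\to p(x)$ in probability, and likewise $g'(x)\to q(x)$.
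So $\phi(x)\to\phi^*(x)$ whenever $p(x)\ne Tq(x)$, and dominated convergence applies.
\qed

\section{Proof of Theorem~\ref{second}}\label{pfsecond}
Write $(x,x')$ for the values of $(x_t,x_{t+1})$. Put $T=e^\lambda$, $g=\pi(x|x_1^{t-1})$ and $g'=\pi(x'|x_{t+2}^n)$.
The test accepts $H_1$ if and only if $\pN(xx')>Tgg'$.

If it accepts $H_1$, then (\ref{gap}) gives
\[
p(x)q(x')\le T^{-1}\pN(xx')+p(x)q(x')\bigl\{\gamma(p(x),g)+\gamma(q(x'),g')\bigr\}.
\]
Thus $EP1$ is at most the expected integral of the right side over $\X^2$. The first bound follows from (\ref{down}).

Suppose that it accepts $H_0$, and put $\zeta=\gamma(g,p(x))+\gamma(g',q(x'))$. By (\ref{gap}),
\[
p(x)q(x')\ge(1-\zeta)_+\,gg'\ge(1-\zeta)_+\frac{f(x)f(x')}{TC_2}.
\]
Multiply by $TC_2f(x)f(x')$, take square roots, and use $\sqrt{(1-\zeta)_+}\ge1-\zeta$. We get
\[
f(x)f(x')\le\sqrt{TC_2\,p(x)f(x)\,q(x')f(x')}+\zeta f(x)f(x').
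\]
Thus $EP2$ is at most the expected integral of the right side. The second bound follows from (\ref{up}).
\qed

\section{Proof of Theorem~\ref{lower}}\label{pflower}
Let $\X=\{1,\dots,K\}\times\{\pm1\}$ and $\beta=\frac12\sqrt{K/m}\le\frac12$. For $\sigma\in\{\pm1\}^K$ put
\[
p_\sigma(j,b)=\frac{1+\beta\sigma_jb}{2K}.
\]
This class has $C_m\le2^K$, so $r_m\le K/m$, and its likelihood ratios are at most $3$.

Take $(p,q)=(p_\sigma,p_{-\sigma})$. Let $Z$ denote the $2m$ data other than $x_{t+1}$, and let $P_\sigma$ be its law.
Suppose that a test accepts $H_1$ with probability $\phi(x_{t+1},Z)$. Since $|p-q|=\beta/K$ everywhere,
\begin{equation}\label{cube}
EP1+EP2-B_0=\frac\beta K\sum_{j,b}\E_{P_\sigma}\bigl|\phi((j,b),Z)-{\bf 1}\{b=\sigma_j\}\bigr| .
\end{equation}
Let $\sigma'$ differ from $\sigma$ only in coordinate $j$. Then
\[
\rho(p_\sigma,p_{\sigma'})=\rho(p_{-\sigma},p_{-\sigma'})=1-\frac{1-\sqrt{1-\beta^2}}{K}\ge1-\frac{\beta^2}K=1-\frac1{4m}.
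\]
Hence $\rho(P_\sigma,P_{\sigma'})\ge(1-1/(4m))^{2m}\ge1/2$.

The indicators in the $(j,b)$ term of (\ref{cube}) are complementary for $\sigma$ and $\sigma'$.
The two expectations therefore add up to at least $\int\min\{P_\sigma,P_{\sigma'}\}\ge1/8$.
So each of the $2K$ expectations has average at least $1/16$ over $\sigma$.
The average of (\ref{cube}) is then at least $\beta/8=\frac1{16}\sqrt{K/m}$, and some $\sigma$ reaches this value.
\qed

\section{Proof of Theorem~\ref{regular}}\label{pfreg}
For $x=x_1\cdots x_k$ put $\Lambda=\sum_iA(x_i)$. Note that $\Lambda\ge k$.

\begin{lemma}\label{moments}
Let $\cP$ be regular, $p\in\cP$ and $y\sim p^l$. Let $0<\eta\le1$ satisfy $r_l\le\eta^2$. Then for every $x\in\X^k$,
\begin{align}
\E\bigl[p(x)/\pi(x|y)\bigr]&\le e^{19\Lambda\eta/4},\label{inv}\\
\E\bigl[\pi(x|y)/p(x)\bigr]&\le e^{21\Lambda\eta/4}\qquad\mbox{if }\Lambda\le l\eta .\label{dir}
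\end{align}
\end{lemma}
{\em Proof.}
Suppose first that $\Lambda\le l\eta$, and let $\Gamma$ be given by Lemma~\ref{envelope} for length $l$.
We have $\sqrt{3\Gamma/l}\le\Gamma/(l\eta)+3\eta/4$. Since $\Lambda/(l\eta)\le1$, Jensen's inequality gives
\begin{equation}\label{mgf}
\E\exp\left(\Lambda\sqrt{3\Gamma/l}\right)\le e^{3\Lambda\eta/4}\,C_l^{3\Lambda/(l\eta)}\le e^{15\Lambda\eta/4}.
\end{equation}

For $\hat p=p(\cdot\,;\hat\theta(y))$, (\ref{gamma}) gives $h(\hat p,p)\le\sqrt{3\Gamma/l}$.
By (\ref{sandwich}) and (\ref{reg}), $p(x)/\pi(x|y)\le\exp\{kr_l+\Lambda h(\hat p,p)\}$.
As $kr_l\le\Lambda\eta$, (\ref{inv}) follows from (\ref{mgf}).

Next let $f=p(\cdot\,;\hat\theta(yx))$ and $h=h(f,p)$.
From $f(y)f(x)\ge p(y)p(x)$ and $f(x)\le p(x)e^{\Lambda h}$ we get $\log(f(y)/p(y))\ge-\Lambda h\ge-l\eta h$.
Then (\ref{gamma}) gives $h^2\le3\Gamma/l+3\eta h/2$, and so
\[
h\le\sqrt{3\Gamma/l}+3\eta/2 .
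\]
Since $\pi(x|y)\le f(x)\le p(x)e^{\Lambda h}$, (\ref{dir}) follows from (\ref{mgf}).

It remains to prove (\ref{inv}) when $\Lambda>l\eta$. Using $M(yx)\ge p(y)p(x)$,
\[
\E\frac{p(x)}{\pi(x|y)}\le\frac{C_{l+k}}{C_l}\,\E\frac{M(y)}{p(y)}=C_{l+k}\le e^{(l+k)\eta^2}\le e^{2\Lambda\eta}.
\]
\qed

We now prove the theorem. Lemma~\ref{moments} applies with $l=t$ and with $l=u$, and we have $t\eta\ge k/\eta$.
Let $g(x)=\pi(x|x_1^t)$ and $g'(x)=\pi(x|x_{t+k+1}^n)$ for $x\in\X^k$.
Under $H_0$, Jensen's inequality and the independence of the two segments give
\[
\E e^{sS_k}\le\int_{\X^k}q(x)^{1-s}\left(\E g(x)\cdot\E\frac{q(x)}{g'(x)}\right)^sdx .
\]

On $\{\Lambda\le t\eta\}$ the integrand is at most $p(x)^sq(x)^{1-s}e^{10\Lambda\eta}$, which is a product over the $k$ coordinates.
Since $10\eta\le c$, convexity gives
\begin{equation}\label{convex}
e^{10\eta A}\le1+(10\eta/c)\,e^{cA}.
\end{equation}
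Together with $p^sq^{1-s}\le M$ on $\X$, this bounds the integral over $\{\Lambda\le t\eta\}$ by $(\rho_s(p,q)+10J\eta/c)^k$.

On $\{\Lambda>t\eta\}$ we have $\Lambda>k/\eta$. Both $q(x)$ and $g(x)$ are at most $\prod_iM(x_i)$, the latter by (\ref{sandwich}). By (\ref{inv}), the integrand is at most
\[
e^{5\Lambda\eta}\prod_iM(x_i)\le e^{c\Lambda/2}\prod_iM(x_i)\le e^{-ck/(2\eta)}\prod_iM(x_i)e^{cA(x_i)} .
\]
The integral over this set is at most $(Je^{-c/(2\eta)})^k\le(J\eta/c)^k$, because $e^{-a}\le1/(2a)$ for $a>0$.

Adding the two parts gives $\E e^{sS_k}\le(\rho_s(p,q)+\tau)^k$ under $H_0$.
Reversing time exchanges $(p,t,H_0)$ with $(q,u,H_1)$ and changes the sign of $S_k$. Hence under $H_1$,
\[
\E e^{-(1-s)S_k}\le\bigl(\rho_{1-s}(q,p)+\tau\bigr)^k=\bigl(\rho_s(p,q)+\tau\bigr)^k .
\]
Markov's inequality gives both bounds for the lag-$k$ test. For (\ref{mult}), take $k=1$ with $s=1$ and $s=1/2$, respectively.

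For the 2nd test, apply (\ref{inv}) with $k=1$ to both segments. Under $H_0$,
\[
\E e^{S'}\le\int\pN(xx')\,e^{5\eta(A(x)+A(x'))}dx\,dx'\le\int\pN(xx')\,e^{10\eta A(x)}dx\,dx' .
\]
The second step uses $ab\le(a^2+b^2)/2$ and the symmetry of $\pN$.
Since $\int\pN(xx')dx'\le M(x)C_1/C_2\le M(x)$, (\ref{convex}) bounds the right side by $1+10J\eta/c\le1+\tau$.
Markov's inequality finishes the proof.
\qed

\section{Proof of Theorem~\ref{long}}\label{pflong}
Denote the left segment, the middle $k$ data and the right segment by $y,x,y'$.
Under $H_0$ they are independent with laws $p^t,q^k,q^u$.
From $M(y)\ge p(y)$, $M(xy')\ge q(x)q(y')$ and $C_t\le C_{t+k}$,
\[
e^{S_k/2}\le\sqrt{\frac{M(yx)}{p(y)q(x)}}\cdot\sqrt{\frac{C_{u+k}}{C_u}\frac{M(y')}{q(y')}} .
\]
The two factors are independent. By Jensen's inequality the second has expectation at most $\sqrt{C_{u+k}}$.

For the first factor, let $f=p(\cdot\,;\hat\theta(yx))$. Let $\Gamma$ and $\Gamma'$ be given by Lemma~\ref{envelope} for $p$ with length $t$ and for $q$ with length $k$.
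Since $t\ge k$, the triangle inequality gives $t\,h(f,p)^2+k\,h(f,q)^2\ge k\,h(p,q)^2/2$.
By (\ref{gamma}), the first factor is therefore at most $\exp\{\Gamma(y)+\Gamma'(x)-k\,h(p,q)^2/6\}$. Hence
\[
\E e^{S_k/2}\le C_t^3C_k^3\sqrt{C_{u+k}}\;e^{-kh(p,q)^2/6}\le C_n^7\,e^{-kh(p,q)^2/6}.
\]
By time reversal, $\E e^{-S_k/2}$ is at most the last expression under $H_1$. Markov's inequality gives both claims.
\qed

\section{Regularity of Exponential Families}\label{pfexp}
Let $p(x;\theta)=\exp\{\theta^\top F(x)-\kappa(\theta)\}$ be a minimal $d$-dimensional family, with the carrier absorbed into the base measure.
Let $\Theta$ be a compact subset of the interior of the natural parameter space. Its convex hull $\Theta'$ is again such a set.
On $\Theta'$, $\kappa$ and its gradient are bounded and its Hessian is uniformly positive definite.
Hence there are $a_1,a_2>0$ such that, for $\theta,\theta'\in\Theta$,
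\begin{gather}
|\log p(x;\theta)-\log p(x;\theta')|\le a_1(1+\|F(x)\|)\,\|\theta-\theta'\|,\label{lip}\\
-\log\rho(p_\theta,p_{\theta'})=\frac{\kappa(\theta)+\kappa(\theta')}2-\kappa\Bigl(\frac{\theta+\theta'}2\Bigr)\ge a_2\|\theta-\theta'\|^2 .\nonumber
\end{gather}
As $\Theta$ is bounded, the second line implies $\|\theta-\theta'\|\le a_3\,h(p_\theta,p_{\theta'})$ for some $a_3$.
The first condition in (\ref{reg}) thus holds with $A=\max\{1,a_1a_3\}(1+\|F\|)$.

For small $\beta>0$, the closed $\beta$-neighborhood of $\Theta'$ lies in the convex hull of finitely many points $\vartheta_j$ of the natural parameter space. For $\theta\in\Theta$ we then have
\[
e^{\theta^\top F(x)+\beta\|F(x)\|}\le\sum_je^{\vartheta_j^\top F(x)} .
\]
Therefore $\int Me^{\beta\|F\|}<\infty$, and $J<\infty$ for sufficiently small $c$.

Finally, cover $\Theta$ by $O(m^d)$ balls of radius $1/m$ with centers $\theta_j\in\Theta$.
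By (\ref{lip}), every density in the $j$th ball is at most $p(x;\theta_j)\,e^{a_1(1+\|F(x)\|)/m}$.
By the exponential moment just obtained, this function has integral $1+O(1/m)$, uniformly in $j$.
Hence $C_m=O(m^d)$ and $r_m=O((\log m)/m)$.
\qed

\end{document}
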